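# Autoregressive Learning in Joint KL with an Optimization Oracle: A Square-Root Horizon Rate and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider misspecified autoregressive learning in joint Kullback–Leibler (KL) divergence over a policy class Π whose H steps are coupled. Xu, Yuan and Zhan obtain estimation error Õ(H log|Π|/n) by discarding the coupling, while horizon-free aggregation rules sum over all of Π. We determine the optimal rate for learners that can optimize over Π. A randomly perturbed likelihood maximizer, using one optimization per token, has approximation ratio exactly one and expected estimation error at most (2√(H log|Π|) + log|Π|)/n, with no boundedness assumption. A variant gives an exact oracle inequality with high probability. We then prove that the square-root term is necessary, even in realizable problems with binary tokens and a nearly exhaustive number of optimization calls. This is a tight, unconditional computational–statistical tradeoff in the oracle model.

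## 1 Introduction

An autoregressive policy $\pi=(\pi_1,\dots,\pi_H)$ generates a sequence $S=(u_1,\dots,u_H)$ with law

$$P^\pi(S)=\prod_{h=1}^H\pi_h(u_h\mid u_{<h}).$$

Given $n$ independent sequences from an unknown policy $\pi^\star$ and a finite class $\Pi$, the goal is a policy $\hat\pi$ with

$$\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le \underbrace{C_{\rm apx}\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi)}_{\text{approximation error}}+\text{estimation error}.$$

Computation becomes an issue when constraints couple the steps. The stepwise classes $\Pi_h$ may then be small while $\Pi$ is exponentially large.

Xu, Yuan and Zhan (2025, Theorem 3.3) treat this case by running a separate Bayesian posterior on each $\Pi_h$. For per-token log-ratios at most $G$, their guarantee is $C_{\rm apx}=O(1)$ with estimation error

$$\tilde O\big(HG(\log|\Pi|+\log(1/\delta))/n\big).\tag{1}$$

They suggest that efficient algorithms must pay the factor $H$. Their later paper (Xu et al., 2026) also obtains a rate linear in $H$ for empirical risk minimization (ERM). Linear dependence is unavoidable for learners that output a member of $\Pi$ (Chen et al., 2025; Xu et al., 2026). Rohatgi et al. (2025) study a related tradeoff for the approximation ratio in Hellinger distance.

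If computation is ignored, the horizon disappears. The progressive mixture has expected excess risk at most $\log|\Pi|/(n+1)$ (Catoni, 1997; Yang, 2000), and van der Hoeven et al. (2023) and Compton et al. (2026) give high-probability aggregation bounds. These procedures keep a weight for every policy. Maximizing over a combinatorial class is often much easier than summing over it, which raises the following question:

*How much of the horizon factor can be removed by a learner that can only optimize over the policy class?*

### 1.1 Contributions

- **A square-root rate with approximation ratio one.** We bound the expected excess risk by $W(\Pi)/n$ for a width $W(\Pi)\le2\sqrt{H\log|\Pi|}+\log|\Pi|$. Run on the product class, where optimization is trivial, the same algorithm recovers (1) for $HG\ge1$. (See Theorem 3.1.)
- **An exact high-probability inequality.** Polynomially many optimization calls give excess risk $O((W(\Pi)+\log n)\log(2/\delta)/n)$, with no dependence on $G$. (See Theorem 3.2.)
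- **A matching lower bound.** Every oracle-efficient learner, proper or improper, can be forced to incur error $\Omega(\sqrt{H\log|\Pi|}/n)$ when $\log|\Pi|\asymp H^\alpha$, for any fixed $\alpha\in(0,1]$. This holds even if it calls the oracle at prediction time. (See Theorem 3.3.)

The algorithm uses the perturb-and-MAP method of Papandreou and Yuille (2011). Our potential is the upper bound on the log-partition function due to T. Hazan and Jaakkola (2012), which T. Hazan et al. (2013) use for sequential sampling. Barvinok and Samorodnitsky (2007) relate such random widths to cardinality. Perturbation and random playout are standard tools for oracle-efficient online learning (Kalai and Vempala, 2005; Rakhlin et al., 2012; Bhatt et al., 2023), with regret that grows polynomially in the number of rounds. We observe that this potential gives log-loss regret *independent of $n$*, because each token changes the scores of only one step.

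The lower bound is the main technical contribution, and to our knowledge it is new. It differs from the oracle lower bound of E. Hazan and Koren (2016) in that our learner may optimize any linear function in a known space of dimension $O(H)$.

All proofs appear in the appendix.

## 2 Problem setting

Tokens lie in a finite alphabet, and $s_h=u_{<h}$. We observe i.i.d. sequences $S_i=(u^i_1,\dots,u^i_H)\sim P^{\pi^\star}$ for $i\le n$, where $\pi^\star$ is arbitrary. Write

$$\Pi_h=\{\pi_h:\pi\in\Pi\},\qquad K=\max_h|\Pi_h|,\qquad \mathrm{OPT}=\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi).$$

The learner knows the lists $\Pi_h$ and can evaluate each *component* $f\in\Pi_h$. It accesses $\Pi$ itself only through the following oracle.

**Definition 1 (Optimization oracle).** Given real scores $\theta=(\theta_h(f))_{h\le H,\,f\in\Pi_h}$, the oracle returns

$$\mathcal O(\theta)\in\arg\max_{\pi\in\Pi}\theta(\pi),\qquad \theta(\pi):=\sum_{h=1}^H\theta_h(\pi_h).$$

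ERM on any weighted collection of tokens is one call. A score of $-\infty$ is implemented by a sufficiently negative number, and the answer is arbitrary if every policy scores $-\infty$.

A *$Q$-query learner* makes at most $Q$ oracle calls during training. Afterwards, given any prefix $s_h$, it uses fresh randomness and at most $Q$ further calls to return a token. The law of this token is $\hat\pi_h(\cdot\mid s_h)$. This includes learners that compute next-token probabilities. Running times count real arithmetic operations.

The following assumption of Xu et al. (2025) is used only where stated.

**Assumption 1 (Bounded log-ratio).** $\pi_h^\star(u\mid s_h)\le e^G f(u\mid s_h)$ for all $h$, $f\in\Pi_h$, $s_h$ and $u$.

## 3 Main Results

### 3.1 Joint-KL Guarantees: Exact Approximation and a Square-Root Rate

Let $\gamma=(\gamma_h(f))$ be independent standard Gumbel variables, shifted to have mean zero. Define the *Gumbel width*

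$$W(\Pi)=\mathbb E\max_{\pi\in\Pi}\gamma(\pi).$$

For $t\in[n]$ and a prefix $s_h$, score each component by its log-likelihood on the first $t-1$ sequences and on the prefix:

$$\theta^{t,s_h}_j(f)=\sum_{i<t}\log f(u^i_j\mid s^i_j)+\mathbf 1\{j<h\}\log f(u_j\mid s_j).$$

Let $w^t_h(f\mid s_h)$ be the probability, over $\gamma$, that $\mathcal O(\theta^{t,s_h}+\gamma)$ has component $f$ at step $h$. Set

$$\pi^t_h(\cdot\mid s_h)=\sum_{f\in\Pi_h}w_h^t(f\mid s_h)f(\cdot\mid s_h),\qquad \hat\pi_h=\frac1n\sum_{t=1}^n\pi^t_h.\tag{2}$$

Drawing a token from $\hat\pi_h$ takes one oracle call (Algorithm 1 in Appendix B).

**Theorem 3.1 (Perturbed ERM under joint KL).** *For every $\Pi$, $\pi^\star$ and $n$, the policy (2) satisfies*

$$\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le \mathrm{OPT}+\frac{W(\Pi)}n,\tag{3}$$

*where*

$$W(\Pi)\le\min\Big\{2\sqrt{H\log|\Pi|}+\log|\Pi|,\ \sum_{h=1}^H\log|\Pi_h|\Big\}.\tag{4}$$

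*Under Assumption 1, it also satisfies, with probability at least $1-\delta$,*

$$\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le3\,\mathrm{OPT}+\frac{2W(\Pi)+8(2+HG)\log(2/\delta)}n.\tag{5}$$

If optimization over $\Pi$ is intractable, the theorem can be applied to any tractable class between $\Pi$ and $\Pi_1\times\dots\times\Pi_H$. This can only decrease OPT. On the full product, the oracle maximizes each step separately, and $w^t_h$ is exactly the per-step Bayesian posterior. Since that class has width at most $H\log|\Pi|$, (5) implies (1) for $HG\ge1$ with no additional access to $\Pi$.

The confidence term in (5) still contains $HG$. A second stage removes it and restores approximation ratio one. It runs the predictor on several batches and aggregates all the iterates $\pi^t$ on held-out data.

**Theorem 3.2 (Exact high-probability inequality).** *Let $\delta\in(0,1)$ and $n\ge2\lceil\log(2/\delta)\rceil$. Algorithm 2 uses $\mathrm{poly}(n,H,K)$ operations and oracle calls, both to train and to compute any next-token probability. For every $\Pi$ and $\pi^\star$, with probability at least $1-\delta$, its output satisfies*

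$$\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le\mathrm{OPT}+C\,\frac{(W(\Pi)+\log n)\log(2/\delta)}n,$$

*where $C$ is an absolute constant.*

### 3.2 An Estimation Barrier for Oracle-Efficient Learning

The square root in (4) might appear to be an artifact of independent perturbations. The next theorem shows that it is the cost of the oracle model.

**Theorem 3.3 (Lower bound).** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $H\ge2$, $1\le d\le H$ and $Q\ge1$ satisfy*

$$\log(2QH)\le c_\varepsilon\, d\,(d/H)^\varepsilon.\tag{6}$$

*For every $n\ge1$, $v\in(0,n]$ and $Q$-query learner, there exist a class $\Pi$, an optimization oracle for it, and $\pi^\star\in\Pi$ such that*

$$\Pr\Big[\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ge c_\varepsilon\frac{v\sqrt{Hd}}n\Big]\ge\frac{e^{-v}}5.$$

*The instance has binary tokens, $|\Pi_h|\le2$ and $\log|\Pi|\le d$, and it satisfies Assumption 1 with $G=\log3$.*

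Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. For a small enough $\varepsilon$ and all large $H$, condition (6) holds whenever $H^\alpha\le d\le H$ and $1\le Q\le\exp(d^\beta)$. In this whole range, Theorems 3.1 and 3.3 (with $v=1$) show that the minimax expected excess risk over classes with $\log|\Pi|\le d$ is

$$\Theta_{\alpha,\beta}\big(\sqrt{Hd}/n\big).$$

Thus $\exp(d^\beta)$ calls are no better than one call per token, up to constants. By contrast, $HKe^d$ calls suffice to enumerate $\Pi$ and reach $d/n$.

The hard instances have $\mathrm{OPT}=0$, so allowing a larger approximation ratio does not help. Taking $v\asymp\log(1/\delta)$ shows that the product of $\sqrt{Hd}$ and $\log(1/\delta)$ in Theorem 3.2 is also necessary.

**Discussion.** Theorem 3.3 concerns black-box access, and particular classes can admit better algorithms. It applies to policies that can continue any supplied prefix, and makes no claim about samplers that only produce whole sequences. We do not know whether the $\log n$ term in Theorem 3.2 is needed.

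## A Proofs of Main Results

### A.1 Proofs for subsection 3.1

We may assume $\mathrm{OPT}<\infty$. Let $\pi^\circ\in\Pi$ attain it, so that $P^{\pi^\circ}(S_i)>0$ almost surely. Write $W=W(\Pi)$.

**Lemma A.1 (Constant regret).** *Almost surely, for every $m\le n$,*

$$\sum_{t=1}^m\log\frac{P^{\pi^\circ}(S_t)}{P^{\pi^t}(S_t)}\le W.$$

*Proof.* Let $\Phi(\theta)=\mathbb E\max_{\pi\in\Pi}(\theta+\gamma)(\pi)$. Then $\Phi(0)=W$, and $\Phi(\theta)\ge\theta(\pi^\circ)$ because $\gamma$ is centered. In particular, $\Phi$ is finite at every score vector that occurs below.

Consider token $u$ at step $h$ of $S_t$, with prefix $s$, and let $\theta=\theta^{t,s}$. Observing $u$ produces a new vector $\theta'$ by adding $\log f(u\mid s)$ to each $\theta_h(f)$. Condition on the perturbations at all other steps, and set

$$V_f=\theta_h(f)+\max_{\pi\in\Pi:\,\pi_h=f}\ \sum_{j\ne h}(\theta_j+\gamma_j)(\pi_j).$$

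By the Gumbel-max identities, $\max_f(V_f+\gamma_h(f))$ has conditional mean $\log\sum_fe^{V_f}$, and the maximizing component has conditional law $\nu_f\propto e^{V_f}$. Hence $\mathbb E\nu_f=w^t_h(f\mid s)$. Applying the identity for the mean to both $\theta$ and $\theta'$, and then Jensen's inequality,

$$\Phi(\theta')-\Phi(\theta)=\mathbb E\log\sum_f\nu_f\,f(u\mid s)\le\log\pi^t_h(u\mid s).$$

Sum over all tokens of $S_1,\dots,S_m$. The left side telescopes to at least $\sum_{t\le m}\log P^{\pi^\circ}(S_t)-W$. □

*Proof of Theorem 3.1.*

**(1) Expected risk.** Let $D_t=\mathrm{KL}(P^{\pi^\star}\|P^{\pi^t})$. The chain rule and convexity of each conditional KL give

$$\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le\frac1n\sum_{t=1}^nD_t.\tag{7}$$

The policy $\pi^t$ is independent of $S_t$. Taking expectations in Lemma A.1 therefore gives $\sum_t(\mathbb ED_t-\mathrm{OPT})\le W$, which proves (3).

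**(2) The width.** Maximizing each step separately gives $W\le\sum_h\log|\Pi_h|$. For $0<\lambda<1$, a centered Gumbel variable has log-moment-generating function

$$\sum_{j\ge2}\frac{\zeta(j)\lambda^j}{j}\le\frac{\lambda^2}{1-\lambda}.$$

Each $\gamma(\pi)$ is a sum of $H$ independent such variables, so

$$W\le\frac1\lambda\log\sum_{\pi\in\Pi}\mathbb Ee^{\lambda\gamma(\pi)}\le\frac{\log|\Pi|}\lambda+\frac{H\lambda}{1-\lambda}.$$

The infimum over $\lambda$ is $\log|\Pi|+2\sqrt{H\log|\Pi|}$.

**(3) Deviations under Assumption 1.** Put $\lambda=1/(2(2+HG))$ and $\chi(y)=e^{-y}-1+y$. For $y\le HG$,

$$e^{\pm\lambda y}-1\mp\lambda y\le\tfrac\lambda2\chi(y).$$

Indeed, for $y\le0$ the power series bounds the left side by $\lambda^2\chi(y)$. For $0\le y\le HG$, the left side is at most $\lambda^2y^2$, and $\chi(y)\ge y^2/(2+y)$.

If $Y\le HG$ and $\mathbb Ee^{-Y}\le1$, then $\mathbb E\chi(Y)\le\mathbb EY$. Consequently

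$$\mathbb Ee^{-\lambda Y}\le e^{-\lambda\mathbb EY/2},\qquad\mathbb Ee^{\lambda Y}\le e^{3\lambda\mathbb EY/2}.$$

Conditionally on the past, both $Y_t=\log(P^{\pi^\star}/P^{\pi^t})(S_t)$ and $Y^\circ_t=\log(P^{\pi^\star}/P^{\pi^\circ})(S_t)$ meet these conditions. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-\delta$,

$$\frac12\sum_tD_t\le\sum_tY_t+\frac{\log(2/\delta)}\lambda,\qquad\sum_tY_t^\circ\le\frac{3n}2\mathrm{OPT}+\frac{\log(2/\delta)}\lambda.$$

Lemma A.1 gives $\sum_tY_t\le\sum_tY_t^\circ+W$. Combining these bounds with (7) proves (5). □

The second stage needs an aggregation step for a short list of candidates. The following lemma is a version of the result of van der Hoeven et al. (2023), using the Soft-Bayes update of Orseau et al. (2017). We prove it for completeness.

**Lemma A.2 (Aggregation).** *Let $p_1,\dots,p_N$ be distributions, and let $X_1,\dots,X_m$ be i.i.d. from $P$. Starting from $a_{1,j}=1/N$, define*

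$$\bar p_t=\sum_ja_{t,j}p_j,\qquad a_{t+1,j}=\frac{a_{t,j}}2\Big(1+\frac{p_j(X_t)}{\bar p_t(X_t)}\Big),\qquad\hat p=\frac1m\sum_{t=1}^m\bar p_t,$$

*with $0/0=1$. With probability at least $1-\delta$,*

$$\mathrm{KL}(P\|\hat p)\le\min_j\mathrm{KL}(P\|p_j)+\frac{2\log N+20(1+\log(mN))\log(1/\delta)}m.$$

*Proof.* Let $p$ attain the minimum, which we may assume is finite. Define the functions

$$z_t=\log\frac p{\bar p_t},\qquad\psi_t=2\log\frac{1+e^{z_t}}2=z_t+2\log\cosh\frac{z_t}2.$$

The weights always sum to one, so $\sum_t\psi_t(X_t)\le2\log N$.

Put $\tau=1+\log(mN)$. Replace $-\log x$ by its tangent line on $[0,1/(mN)]$. The resulting function is convex and at most $\min\{-\log x,\tau\}$. Since $\hat p\ge\bar p_1/m\ge p/(mN)$, Jensen's inequality gives

$$\log\frac p{\hat p}\le\frac1m\sum_t\min\{z_t,\tau\}.\tag{8}$$

Let $Y_t=\min\{\psi_t,2\tau\}$ and $\lambda=1/(20\tau)$. We claim that

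$$\min\{z_t,\tau\}\le Y_t-\lambda Y_t^2.\tag{9}$$

This is immediate when $Y_t=2\tau$. Otherwise $Y_t=\psi_t$ and $|Y_t|\le2\min\{|z_t|,\tau\}$, so

$$\lambda Y_t^2\le\tfrac15\min\{z_t^2,|z_t|\}\le2\log\cosh(z_t/2).$$

The last step uses $\log\cosh x\ge x^2/2-x^4/12$ when $|z_t|\le1$, and convexity otherwise. This proves (9).

Since $|\lambda Y_t|\le1$, we have $\mathbb E_Pe^{-\lambda Y_t}\le\exp(-\lambda\mathbb E_P[Y_t-\lambda Y_t^2])$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\mathbb E_P[Y_t-\lambda Y_t^2]\le\sum_tY_t(X_t)+\frac{\log(1/\delta)}\lambda\le2\log N+20\tau\log(1/\delta).$$

Integrate (8) under $P$ and apply (9). □

*Proof of Theorem 3.2.* We use the notation of Algorithm 2, and first consider one batch of size $b$.

**(1) Some iterate is good.** Put $\Delta_t=D_t-\mathrm{OPT}$ and $\epsilon=6(W+1)/b$. Let $\tau$ be the first $t\le b$ with $\Delta_t\le\epsilon$, and set $\tau=b+1$ if there is none. The event $\{t<\tau\}$ is determined by the first $t-1$ sequences. Applying Lemma A.1 with $m=\tau-1$ and taking expectations,

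$$b\epsilon\Pr(\tau=b+1)\le\mathbb E\sum_{t<\tau}\Delta_t\le W.$$

Hence $\tau\le b$ with probability at least $5/6$.

**(2) Monte Carlo error.** Condition on a batch with $\tau\le b$. Fix a prefix, and let $w$, $\hat w$ and $\tilde w$ be the exact, empirical and smoothed weights of iterate $\tau$. Then

$$\log\max_f\frac{w(f)}{\tilde w(f)}\le\alpha K+\frac{\|w-\hat w\|_2}\alpha.$$

The right side is nonnegative, and it bounds the increase in log-loss on every token. Since $\mathbb E\|w-\hat w\|_2\le R^{-1/2}$, its mean is at most $2/(nH)$. Sum over steps, integrate over prefixes under $P^{\pi^\star}$, and apply Markov's inequality. With probability at least $5/6$,

$$\mathrm{KL}(P^{\pi^\star}\|P^{\tilde\pi^\tau})\le D_\tau+12/n.$$

**(3) Combining the batches.** With probability at least $2/3$, a batch contains a candidate with risk at most $\mathrm{OPT}+\epsilon+12/n$. The batches are independent, so all of them fail with probability at most $3^{-B}\le\delta/2$.

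Apply Lemma A.2 conditionally on the candidates, with failure probability $\delta/2$, $N\le n$ and $n/2\le m\le n$. Since $b\ge n/(4B)$, the risk bound follows.

Evaluating one candidate on a sequence or prefix takes at most $HR$ oracle calls. The conditionals of the final mixture are ratios of its prefix probabilities. Training and prediction therefore take polynomial time. □

### A.2 Proofs for subsection 3.2

We identify policies with sign vectors and hide a target vector in a small set. The set is built recursively from $m$ independent copies of a smaller instance. Each copy is spread over random positions in a block longer by a factor of order $m$, where a small public set hides it from every uninformed query. The learner then has to solve the copies one at a time. Each level multiplies the difficulty by $m$ and the length by order $m^2$, which produces the square root.

**Dilution.** Let $F\ge4$ be an integer, and split $[FN]$ into $N$ consecutive groups of size $F$. Independently choose a uniform *active* position $J_j$ in each group $j$, and a uniform $\xi\in\{\pm1\}^{FN}$. Define $E:\{\pm1\}^N\to\{\pm1\}^{FN}$ by

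$$E(y)_{J_j}=\xi_{J_j}y_j,\qquad E(y)_i=\xi_i\ \text{ at inactive positions }i.$$

**Lemma A.3 (Masking).** *Let $s\ge\log(FN+1)$ be an integer. There is a deterministic set $M\subseteq\{\pm1\}^{FN}$ with $\log|M|\le4\cdot10^4s$ such that, for every $\mathcal C\subseteq\{\pm1\}^N$ with $\log|\mathcal C|\le Fs$ and every $g\in\mathbb R^{FN}$,*

$$\Pr_E\Big[\max_{y\in\mathcal C}\langle g,E(y)\rangle>\max_{x\in M}\langle g,x\rangle\Big]\le5e^{-s}.$$

The point is that the log-size of $M$ can be smaller than that of the hidden set by a factor of order $F$. The first two steps of the proof use the grouping argument of Montgomery-Smith (1990), as in the study of random sign polytopes by Giannopoulos and Hartzoulaki (2002).

*Proof.* Let $L=FN$ and $k=10^4s$. If $L\le k$, take $M$ to be the whole cube. Assume from now on that $L>k$.

**(1) Choosing $M$.** By Sauer's lemma, halfspaces cut out at most $2^{(L+1)^2}$ subsets of the cube. Draw $(L+1)^232^k$ independent uniform points. They miss a given subset of density at least $32^{-k}$ with probability at most $e^{-(L+1)^2}$. Hence some outcome $M$ meets every halfspace of density at least $32^{-k}$. Its log-size is at most $k\log32+2s\le4\cdot10^4s$.

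**(2) The value of $M$.** Let $a_1\ge a_2\ge\cdots$ be the absolute entries of $g$, padded with zeros. Let $I$ index the $k$ largest entries, and put

$$a=a_k,\qquad\sigma^2=\sum_{i>k}a_i^2,\qquad\sigma_2^2=\sum_{i>2k}a_i^2.$$

Then $\sigma\le\sigma_2+\sqrt k\,a$. Partition the coordinates outside $I$ into $k$ sets according to their rank modulo $k$. On each set, $g$ has squared norm at least $\sum_{j\ge2}a_{jk}^2\ge\sigma_2^2/k$.

A Rademacher sum is at least half its standard deviation with probability at least $3/32>1/16$. This follows from symmetry and the Paley–Zygmund inequality applied to its square. Require this on all $k$ sets, and require agreement with the signs of $g$ on $I$. We find that a uniform $x$ satisfies

$$\langle g,x\rangle\ge\|g_I\|_1+\tfrac12\sqrt k\,\sigma_2$$

with probability at least $32^{-k}$. So $M$ contains such a point. As $\frac12\sqrt k\ge12\sqrt s$,

$$\max_{x\in M}\langle g,x\rangle\ge\|g_I\|_1+12\sqrt s\,\sigma_2\ge\|g_I\|_1+12\sqrt s\,\sigma-1200sa.\tag{10}$$

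If $\sigma=0$, then $M$ attains $\|g\|_1$ and we are done. Assume $\sigma>0$, so that $a>0$.

**(3) The value of the hidden set.** Let $X_j=g_{J_j}\xi_{J_j}\mathbf 1\{J_j\notin I\}$. These variables are independent and symmetric, with $|X_j|\le a$ and $\sum_j\mathbb EX_j^2=\sigma^2/F$. Decompose

$$\langle g,E(y)\rangle=\sum_{i\in I}g_iE(y)_i+\sum_{i\notin I}g_i\xi_i+\sum_jX_j(y_j-1).$$

We split the last sum at $b=\sigma/(F\sqrt s)$, and bound the four resulting parts uniformly in $y\in\mathcal C$.

- *Coordinates in $I$.* The number of active positions in $I$ is a sum of independent indicators with mean at most $k/4$. It exceeds $k/2$ with probability at most $e^{-k/12}$. Otherwise, except with probability $e^{-k/16}$, at least $k/8$ inactive positions in $I$ have $g_i\xi_i<0$. The first sum is then at most $\|g_I\|_1-ka/4$.

- *The second sum.* By Hoeffding's inequality, it is at most $\sqrt{2s}\,\sigma$ except with probability $e^{-s}$.

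- *Terms with $|X_j|>b$.* The variables $V_j=|X_j|\mathbf 1\{|X_j|>b\}$ lie in $[0,a]$ and have total mean at most $\sigma^2/(Fb)=\sqrt s\,\sigma$. Since $\mathbb Ee^{V_j/a}\le e^{2\mathbb EV_j/a}$, their sum is at most $2\sqrt s\,\sigma+sa$ except with probability $e^{-s}$. These terms then contribute at most $4\sqrt s\,\sigma+2sa$.

- *Terms with $|X_j|\le b$.* For fixed $y$, their sum $Z_y$ has independent centered summands bounded by $2b$. Hence $\mathbb Ee^{Z_y/(2b)}\le e^{\sigma^2/(Fb^2)}=e^{Fs}$. A union bound over $\mathcal C$ gives $\max_yZ_y\le6bFs=6\sqrt s\,\sigma$ except with probability $e^{-Fs}$.

Thus, with probability at least $1-5e^{-s}$,

$$\max_{y\in\mathcal C}\langle g,E(y)\rangle\le\|g_I\|_1+12\sqrt s\,\sigma-2498sa.$$

Comparing with (10) proves the lemma. □

**Definition A.1 (Hard instance).** An $(N,T,\eta)$-instance is a finitely valued random triple $(\mathcal C,\mathcal O,x^\star)$, where $x^\star\in\mathcal C\subseteq\{\pm1\}^N$ and $\mathcal O$ is an oracle, together with side-information variables $Y_1,\dots,Y_T$. Each $Y_t$ determines a position $h_t\in[N]$ and a simulated oracle $\mathcal O_t$. The positions are distinct, and:

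1. $Y_t$ determines $x^\star_{<h_t}$, while $x^\star_{h_t}$ is a uniform sign conditionally on $Y_t$.
2. If a query $g$ is a function of $Y_t$ and of randomness independent of the instance, then $\Pr[\mathcal O(g)\ne\mathcal O_t(g)]\le\eta$.

**Lemma A.4 (Recursive construction).** *Let $A=10^5$, and let $\ell,m,s$ be positive integers. Set*

$$N=ms(A\ell m^2)^\ell,\qquad T=sm^{\ell+1}.$$

*If $s\ge\log(N+1)$, there is an $(N,T,5\ell me^{-s})$-instance in which $\log|\mathcal C|\le A(\ell+1)ms$ and $\mathcal O(g)$ maximizes $\langle g,\cdot\rangle$ over $\mathcal C$.*

*Proof.* At level zero, take the full cube of dimension $ms$, a fixed optimization oracle for it, and a uniform $x^\star$. With $h_t=t$, $Y_t=x^\star_{<t}$ and $\mathcal O_t=\mathcal O$, this is an $(ms,ms,0)$-instance of log-size at most $Ams$.

Put $F=A\ell m$. Suppose that level $j<\ell$ is an $(N',T',\eta')$-instance of log-size at most $A(j+1)ms\le Fs$. We construct an $(mFN',\,mT',\,\eta'+5me^{-s})$-instance of log-size at most $A(j+2)ms$. Repeating this $\ell$ times proves the lemma.

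**(1) The set.** Take $m$ independent copies $(\mathcal C^i,\mathcal O^i,x^i)$ of level $j$, and independent dilutions $E_1,\dots,E_m$. Let $M$ be the set from Lemma A.3, and put $z_i=E_i(x^i)$. Define

$$\mathcal C=\bigcup_{i=1}^m\ \{z_1\}\times\dots\times\{z_{i-1}\}\times E_i(\mathcal C^i)\times M^{m-i},\qquad x^\star=(z_1,\dots,z_m).\tag{11}$$

The last branch contains $x^\star$. The bound on the log-size increases by at most $\log m+4\cdot10^4ms\le Ams$.

**(2) The oracle.** Write a query in blocks as $g=(g_1,\dots,g_m)$. The map $y\mapsto\langle g_i,E_i(y)\rangle$ is affine, with a linear part $\tilde g_i$ determined by $g_i$ and $E_i$. Branch $i$ of (11) is therefore maximized by using $E_i(\mathcal O^i(\tilde g_i))$ in block $i$ and a best point of $M$ in each later block, chosen by a fixed rule. The oracle returns the best of these $m$ candidates, breaking ties toward the smallest $i$.

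**(3) Side information.** Index the hidden bits by $(i,t)\in[m]\times[T']$. Let $Y_{(i,t)}$ consist of the copies before $i$, the dilutions $E_1,\dots,E_i$, and the side information $Y^i_t$ of copy $i$. Let $h_{(i,t)}$ be the active position in group $h^i_t$ of block $i$.

These positions are distinct. Every earlier coordinate of $x^\star$ is determined by $Y_{(i,t)}$. The coordinate at $h_{(i,t)}$ is a known sign times $x^i_{h^i_t}$, which is conditionally uniform. This gives property 1.

**(4) Simulation.** The simulated oracle follows the rule in step (2), but uses only branches $1,\dots,i$ and replaces $\mathcal O^i$ by $\mathcal O^i_t$. It is determined by $Y_{(i,t)}$.

Let $g$ be a query as in property 2. Then $\tilde g_i$ is a function of $Y^i_t$ and of randomness independent of copy $i$. So $\mathcal O^i(\tilde g_i)=\mathcal O^i_t(\tilde g_i)$ except with probability $\eta'$.

For $r>i$, the dilution $E_r$ is independent of $(g,\mathcal C^r)$. By Lemma A.3, except with probability $5me^{-s}$,

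$$\max_{x\in E_r(\mathcal C^r)}\langle g_r,x\rangle\le\max_{x\in M}\langle g_r,x\rangle\qquad\text{for all }r>i.$$

Recall that $z_r\in E_r(\mathcal C^r)$ for every $r$. Comparing block by block, no branch after $i$ then has a larger value than branch $i$. When both events hold, the tie rule makes the true and simulated answers equal. This gives property 2. □

**Lemma A.5 (Reduction to learning).** *Suppose that an $(N,T,\eta)$-instance has $N\le H-1$ and $Q\eta\le1/96$, and that every coordinate takes both signs on $\mathcal C$. For every $n$, $v\in(0,n]$ and $Q$-query learner using its oracle, there is a realizable problem whose policies are indexed by a realization of $\mathcal C$ and on which*

$$\Pr\Big[\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ge\frac{vT}{384n}\Big]\ge\frac{e^{-v}}5.$$

*This problem has binary tokens, $|\Pi_h|\le2$ and $G=\log3$.*

*Proof.* **(1) The policies.** Let $p=v/(2n)$, and take tokens in $\{\pm1\}$. Under every policy, $u_1=+1$ with probability $p$. If $u_1=+1$, the policy indexed by $x\in\mathcal C$ draws $u_{h+1}$ independently with mean $x_h/2$ for each $h\le N$. All other tokens are uniform.

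The lists $\Pi_h$ do not depend on the instance, and all component ratios are at most $3$. Let $\pi^\star$ be the policy indexed by $x^\star$. Up to an additive constant, a score $\theta(\pi)$ is a linear function of $x$.

With probability $(1-p)^n\ge e^{-v}$, every training sequence starts with $-1$. Condition on this event. The data are then independent of the instance.

**(2) One hidden bit.** Fix $t\le T$. Draw a test prefix

$$(+1,\ x^\star_1\zeta_1,\ \dots,\ x^\star_{h_t-1}\zeta_{h_t-1}),$$

where the $\zeta_j$ are independent signs with mean $1/2$. Run training and then prediction on this prefix twice with the same randomness, once with $\mathcal O$ and once with $\mathcal O_t$. If the simulated run exceeds its budget or fails to return a token, let it return $+1$.

Every query in the simulated run is a function of $Y_t$ and independent randomness. The two runs agree until one of these queries receives different answers, so they differ with probability at most $2Q\eta$.

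Let $\mu$ and $\tilde\mu$ be the means of the returned tokens over the fresh prediction randomness. Then $\mathbb E|\mu-\tilde\mu|\le4Q\eta$. By property 1, $x^\star_{h_t}$ is a uniform sign independent of $\tilde\mu$. Hence

$$\Pr\big[x^\star_{h_t}\mu\le\tfrac14\big]\ge\Pr[x^\star_{h_t}\tilde\mu\le0]-\Pr\big[|\mu-\tilde\mu|>\tfrac14\big]\ge\tfrac12-16Q\eta\ge\tfrac13.$$

On the event $x^\star_{h_t}\mu\le1/4$, the true and predicted means differ by at least $1/4$. By Pinsker's inequality, the conditional KL at this step is at least $1/32$.

**(3) All hidden bits.** Let $Z\in[0,1]$ be the average over $t$ of the probability of that event, conditionally on the instance, the data and the training randomness. Since $\mathbb EZ\ge1/3$, we have $\Pr[Z\ge1/6]\ge1/5$. The positions $h_t$ are distinct, so the chain rule gives

$$\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ge pTZ/32.$$

Removing the conditioning proves the claim on average over the instance, and hence for some realization. □

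*Proof of Theorem 3.3.* Set

$$\ell=\Big\lceil\frac1{2\varepsilon}\Big\rceil,\qquad\kappa=\tfrac12\big(A(\ell+1)\big)^{-\ell-1},\qquad m=\big\lfloor(H/d)^{1/(2\ell)}\big\rfloor,\qquad s=\Big\lfloor\frac{\kappa d}m\Big\rfloor.$$

We have $1\le m\le(H/d)^\varepsilon$ and $m\le H$. For small enough $c_\varepsilon$, condition (6) therefore implies $s\ge\log(480\,\ell QH)$.

The length in Lemma A.4 satisfies

$$N\le\kappa d\,(A\ell)^\ell\,\frac Hd\le\frac H2.$$

Hence $N\le H-1$ and $s\ge\log(N+1)$, so the lemma applies. Its instance satisfies

$$\log|\mathcal C|\le\frac d2,\qquad Q\eta\le\frac1{96},\qquad T=(ms)\,m^\ell\ge\frac{\kappa d}2\cdot2^{-\ell}\sqrt{\frac Hd}.$$

Add the two constant sign vectors to $\mathcal C$. Let both the true and the simulated oracles compare their answer with these vectors, using the same tie rule. This preserves Definition A.1 and makes every coordinate take both signs. The new size is at most $|\mathcal C|+2\le|\mathcal C|^2\le e^d$.

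Lemma A.5 now proves the theorem, after decreasing $c_\varepsilon$ to at most $2^{-\ell}\kappa/768$. □

## B Algorithms and Computation–Statistics Tradeoffs

**Algorithm 1** Perturbed ERM for next-token prediction

*Input:* the data and a prefix $s_h$.

1. Draw $t$ uniformly from $[n]$, and draw a fresh Gumbel array $\gamma$.
2. Compute $\pi=\mathcal O(\theta^{t,s_h}+\gamma)$.
3. Return a token drawn from $\pi_h(\cdot\mid s_h)$.

**Algorithm 2** High-probability version

*Parameters:* $B=\lceil\log(2/\delta)\rceil$, $b=\lfloor n/(2B)\rfloor$, $\alpha=1/(nHK)$ and $R=(nH)^4K^2$.

1. Form $B$ disjoint batches of $b$ sequences. For each batch, draw and store $R$ independent Gumbel arrays.
2. For each batch and each $t\le b$, define a policy $\tilde\pi^t$ as follows. At prefix $s_h$, compute $\theta^{t,s_h}$ from that batch. Let $\hat w(f)$ be the fraction of its stored arrays $\gamma$ for which $\mathcal O(\theta^{t,s_h}+\gamma)$ uses $f$ at step $h$. Mix the components with weights
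$$\tilde w(f)=\frac{\hat w(f)+\alpha}{1+\alpha|\Pi_h|}.$$
3. Aggregate the $Bb$ sequence laws $P^{\tilde\pi^t}$ by Lemma A.2, using the remaining data.
4. Return the next-token conditionals of the resulting mixture.

**Optimization versus summation.** Suppose that each step chooses between a small and a large component, subject to rules of the form "if step $h$ uses the large component, so does step $h'$". The oracle is then a maximum-weight closure problem, solved by one minimum cut (Picard, 1976). Both algorithms therefore run in polynomial time. Normalizing the joint posterior includes counting the ideals of a partial order, which is #P-hard (Provan and Ball, 1983).

## C Discussion about Access to the Policy Class

Some access to the coupling is necessary to improve on a linear horizon factor, and the ability to check feasibility is not enough.

**Proposition 1 (Membership queries).** *Replace the optimization oracle by an oracle that tests whether a given policy belongs to $\Pi$. If $1\le Q\le2^{(H-1)/2}/96$, then every $Q$-query learner has expected joint KL of order at least $H/n$ on some realizable problem with $|\Pi|=2$.*

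*Proof.* Let $N=H-1$, draw $x^\star$ uniformly from $\{\pm1\}^N$, and put $\mathcal C=\{x^\star,-x^\star\}$. For $t\le N/2$, take $h_t=t$ and $Y_t=x^\star_{<t}$, and let the simulated oracle always answer "no". A query depending on $Y_t$ and independent randomness belongs to $\mathcal C$ with probability at most $2\cdot2^{-(N-t+1)}\le2^{-N/2}$. This is an $(N,\lfloor N/2\rfloor,2^{-N/2})$-instance, and Lemma A.5 with $v=1$ applies. □

For classes with $|\Pi_h|\le2$ and $\log|\Pi|\le d$, where $H^\alpha\le d\le H$ and $H$ is large, the worst-case expected excess risks are therefore as follows.

| Access to $\Pi$ | Excess joint KL | Source |
|---|---|---|
| Polynomially many membership queries | $\Theta(H/n)$ | Theorem 3.1 on the product class; Proposition 1 |
| Polynomially many optimization queries | $\Theta_\alpha(\sqrt{Hd}/n)$ | Theorems 3.1 and 3.3 |
| Full enumeration | $O(d/n)$ | Catoni (1997); Yang (2000) |
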